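# Limits of the Moving Target Approach Against Adversaries Who Read the Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how well a moving target protects a control system from an adversary who reads the sensors he corrupts. Weerakkody and Sinopoli showed that secret switching among finitely many modes exposes destabilizing attacks by an adversary who cannot read them. We show that this guarantee does not extend. Consider a linear plant with nondegenerate Gaussian noise and finitely many IID invertible modes of entropy $H$. Suppose that the modes have a finite identifiability constant $\kappa$, as the published designs do, and that the dynamics hidden from the honest sensors have Lyapunov exponent $\lambda>0$. Take any stabilizing controller, watermarked or not, whose outputs are sub-Gaussian of size $Y$ given the switching sequence, and any detector with total false alarm probability at most $1/2$. Then some attack drives the state to infinity and is never detected, with probability at least $\exp(-O(1+H\log(2\kappa Y)/\lambda))$. For a fixed unstable scalar plant with $l$ secret sensor gains, we give a matching design: over $l$ steps, the least achievable breach probability is $l^{-(\log Y+O(1))/\lambda}$ as $l\to\infty$. On that plant, a continuum of gains and a strong enough watermark restore almost sure detection.

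## I. Introduction

Feedback control depends on sensors that an adversary may be able to corrupt. If he knows the model, he can subtract an unstable free response from the measurements, so that the plant diverges while the operator sees normal data [2], [3]. Active defenses therefore introduce a secret, such as a watermark in the input [4], [5] or a transformation of the outputs [6], [7].

Weerakkody and Sinopoli [1] make the model itself secret, by switching the plant at random among $l$ modes. Under their design recommendations, an attack that makes the estimation error unbounded also makes the residues unbounded, even if every sensor is corrupted. Their adversary does not see the true outputs. They observe that one who does could rescale the outputs of a noiseless system with no input, and they leave such adversaries to future work. Rescaling does not settle the question in closed loop, where the outputs must reproduce the effect of a secret input.

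Adversaries who read the sensors are treated for the extended moving target in [8], [9]. Those papers propose attacks that estimate and subtract the adversary's influence, and they bound the expected detection statistic by Cramér–Rao inequalities. Griffioen et al. [9] also note that the outputs leak information about the dynamics. These results do not determine the probability of escaping detection forever, and the analysis of finite mode sets in [9] keeps the adversary blind. Khojasteh et al. [10] bound deception probabilities when the secret is a fixed parameter that can be learned in advance. Nothing about a future mode can be learned in advance when the modes are drawn afresh.

Our starting point is that a successful attack reveals the modes. Once the true state is large, the true outputs show the current mode clearly. The defender's only opportunity comes earlier, when the attack is large enough to test but too small to read. The adversary could simply guess during this period, but the resulting bound depends on how closely the modes are spaced. We show that the period can be crossed at a cost proportional to the entropy of a single mode. Our contributions are as follows.

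- Under Assumptions A1–A3 below, we construct an attack that destabilizes the plant and is never detected, with an explicit positive probability (Theorem 7). This covers the designs of [1] with IID switching.
- For scalar plants with switched sensor gain, we show that the exponent $\log Y/\lambda$ is optimal up to an additive constant depending on the plant (Theorem 10).
- For the same plants, we show that the conclusion fails for a continuum of modes (Corollary 11).

The proofs draw on several known ideas. Relative entropy is a standard measure of stealth [11], [12], and converting it into a forgery probability follows authentication theory [13]. We use the I-MMSE identity [14] and a pairwise-distance bound for mixtures [15]. Choosing a random scale so that logarithms of masses telescope is familiar from metric embeddings [16].

Section II gives the model. Section III constructs the attack, and Section IV derives the limit on detection. Section V gives the matching design, and Section VI concludes.

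*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, and logarithms are natural. $X^K$ denotes the rows of $X$ indexed by $K$. We write $\varphi$ for the standard Gaussian density in any dimension and $\mathrm{KL}$ for relative entropy.

## II. Problem Setup and Previous Results

The plant, its true outputs and the outputs received by the defender are

$$x_{k+1}=A_kx_k+Bu_k+w_k,\qquad y_k=C_kx_k+v_k,\qquad \tilde y_k=y_k+Dd_k^a. \tag{1}$$

Here $x_k\in\mathbb R^n$, and $D$ inserts $d_k^a$ into the coordinates of the attacked sensor set $K$. The vectors $x_0,w_k,v_k$ are independent and Gaussian. The noises are centered, and the covariances $P_0,Q,R$ are positive definite. We choose units so that $P_0,Q,R\succeq I$.

Time is divided into blocks of length $N\ge1$, and we write $k=bN+i$ with $0\le i<N$. In block $b$,

$$(A_k,C_k)=(A(J_b),C(J_b)).$$

The *key* $J=(J_0,J_1,\dots)$ is IID with law $\mu$ on $\{1,\dots,l\}$. Let $H\le\log l$ be the entropy of $\mu$.

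The defender knows $J$ and has private randomness $\omega$, which may include watermarks. The key, $\omega$ and the noises are independent. The input $u_k$ and the decision to raise an alarm at time $k$ are arbitrary measurable functions of $(J,\omega,\tilde y_{0:k})$. The *false alarm probability* $\alpha$ is the probability that an alarm is ever raised without an attack. For the analysis, the loop keeps running after an alarm.

**Definition 1.** A *reading attack* chooses $d_k^a$ as a measurable function of $y^K_{0:k}$ and of independent private randomness. It may depend on the design, but it has no access to $J$, $\omega$ or the inputs.

### A. Previous results and assumptions

The recommendations of [1] ask for invertible $A(j)$ with pairwise disjoint spectra, observable pairs $(A(j),C(j))$, a dwell time $N\ge2n$, and an unpredictable key. The detection guarantee in [1, Section V] then holds for every set $K$, provided the attack does not depend on the outputs.

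Let $\mathcal O(j)$ stack the matrices $C^K(j)A(j)^i$ for $0\le i<N$. We assume the following.

**A1 (hidden instability).** Each $A(j)$ is invertible. Some subspace $V$ is invariant under every $A(j)$, satisfies $C^s(j)V=0$ for all $j$ and all $s\notin K$, and has

$$\lambda=\lim_{k\to\infty}\frac1k\,\mathbb E\log\big\|A_{k-1}\cdots A_0|_V\big\|>0 .$$

**A2 (identifiability).** For some $\kappa\ge1$, all modes $j,j'$ and all $\delta\in V$,

$$\|(A(j)^N-A(j')^N)\delta\|\le\kappa\,\|(\mathcal O(j)-\mathcal O(j'))\delta\| .$$

**A3 (normal operation).** Without an attack, $\sup_k\mathbb E\|x_k\|^2<\infty$. Moreover, for some $Y\ge1$ and all $k$ and $\theta$,

$$\mathbb E\big[\cosh(\theta^Ty_k^K)\mid J\big]\le e^{Y^2\|\theta\|^2/2}.$$

**Remark 2.** If all sensors are attacked, we can take $V=\mathbb R^n$. Then $\lambda>0$ says that the switched plant is open loop unstable.

Assumption A2 holds with $\kappa=1$ if only $C_k$ switches. It also follows from the recommendations of [1]. Indeed, for $j\ne j'$ the pair $\big(\mathrm{diag}(A(j),A(j')),[C(j),\,-C(j')]\big)$ is then observable by the Hautus test. Since $N\ge2n$, the map $\mathcal O(j)-\mathcal O(j')$ is injective on $V$.

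The inequality in A3 holds if, given $J$, the output $y_k^K$ is Gaussian with mean $m$ and covariance $\Sigma$ satisfying $\|m\|^2+\|\Sigma\|\le Y^2$. This covers linear controllers with Gaussian watermarks that stabilize the plant uniformly over keys. Thus $Y$ measures the normal output amplitude relative to the sensor noise.

## III. A Reading Attack on the Moving Target

The adversary maintains a vector $\delta_b$, which is his intended gap between the true and apparent states at the start of block $b$. Among the subspaces of $V$ that are invariant under every $A(j)^N$ and still have exponent $\lambda$, let $U$ be one of least dimension.

Fix $L>0$ and a positive integer $M$, and put $T=MN$. The adversary draws a standard Gaussian $\zeta\in U$ and an independent $\tau$ uniform on $[0,L]$. He sets $\delta_0=e^{-\tau}\zeta$. At time $k=bN+i$, the possible effects of the gap on his sensors are

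$$p_k(j)=C^K(j)A(j)^i\delta_b,\qquad j=1,\dots,l.$$

**First phase ($k<T$)**

1. Draw a mode $G_k$ with probabilities
$$q_k(j)\propto\mu(j)\exp\big(-\|y_k^K-p_k(j)\|^2/(4Y^2)\big).$$
2. Inject $d_k^a=-p_k(G_k)$.
3. Privately draw $Z_k\sim\mathcal N(\kappa p_k(G_k),I)$.
4. At the end of the block, draw a mode $F_b$ with probabilities proportional to $\mu(j)\prod_k\varphi(Z_k-\kappa p_k(j))$, where the product is over the block. Set $\delta_{b+1}=A(F_b)^N\delta_b$.

**Second phase ($k\ge T$)**

1. Let $G_k$ minimize $\|y_k^K-p_k(j)\|$, and inject $d_k^a=-p_k(G_k)$.
2. At the end of the block, choose $F_b$ with $p_k(F_b)=p_k(G_k)$ throughout the block, or $F_b=1$ if there is none. Set $\delta_{b+1}=A(F_b)^N\delta_b$.

Ties are broken by index.

### A. Integrating over scales

Let $p=(p(1),\dots,p(l))$ be a list of vectors. Draw $j\sim\mu$ and then $Z\sim\mathcal N(p(j),I)$. Let $I(p)$ be the mutual information between $j$ and $Z$, and define

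$$\mathrm{mmse}(p)=\mathbb E\big\|p(j)-\mathbb E[p(j)\mid Z]\big\|^2,$$

$$\Psi(p)=-\sum_j\mu(j)\log\sum_{j'}\mu(j')\,e^{-\|p(j)-p(j')\|^2/2}.$$

A *posterior sample* is a fresh draw $j'$ from the conditional law of $j$ given $Z$. It has law $\mu$ and satisfies

$$\tfrac12\,\mathbb E\|p(j')-p(j)\|^2=\mathrm{mmse}(p). \tag{2}$$

**Lemma 3.** For every $p$, we have $I(p)\le\Psi(p)$, and $\Psi(sp)$ is nondecreasing in $s>0$. For every $c\ge1$,

$$\int_0^\infty\mathrm{mmse}(sp)\,\frac{ds}s\le H,\qquad \int_0^\infty\big(\Psi(csp)-\Psi(sp)\big)\frac{ds}s\le H\log c .$$

*Proof.* Write $Z=p(j)+\nu$ and $z_{j'}=p(j)-p(j')$. Then

$$I(p)=-\mathbb E\log\sum_{j'}\mu(j')\,e^{-\nu^Tz_{j'}-\|z_{j'}\|^2/2}.$$

The logarithm of the sum is convex in $\nu$, so Jensen's inequality gives $I(p)\le\Psi(p)$.

In our notation, the I-MMSE identity for vector Gaussian channels [14] states that $\frac d{ds}I(sp)=\mathrm{mmse}(sp)/s$. Since $0\le I\le H$, the first integral is at most $H$.

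By its definition, $\Psi(sp)$ is nondecreasing and lies in $[0,H]$. The second integral, restricted to $[s_0,s_1]$, equals

$$\int_{s_1}^{cs_1}\Psi(sp)\frac{ds}s-\int_{s_0}^{cs_0}\Psi(sp)\frac{ds}s\le H\log c .$$

Let $s_0\to0$ and $s_1\to\infty$. ∎

### B. The cost of the first phase

Collect the variables

$$\Xi=\big(J,\omega,\tau,\zeta,\ (G_k,Z_k)_{k<T},\ (F_b)_{b<M},\ x_0,\ (w_k,v_k)_{k\ge0}\big).$$

They determine the entire attacked trajectory, including all alarms. Let $\mathbb P$ be their law under the attack. We compare it with a second law $\mathbb P^*$, under which the first phase is invisible. It is generated in three steps.

1. Run the loop without an attack. Denote its noises, states and outputs by $w_k',v_k',x_k',y_k'$. Draw $\tau$ and $\zeta$ independently of this run.
2. For each block $b<M$ in turn, draw $Z_k\sim\mathcal N(\kappa p_k(J_b),I)$ with fresh noise at each step. Let $G_k$ be a posterior sample of $J_b$ from $Z_k$ alone, given $\delta_b$. Obtain $F_b$ and $\delta_{b+1}$ by step 4 of the attack. Thus $F_b$ is a posterior sample from the whole block.
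3. Set $x_0=x_0'+\delta_0$. For $k<T$, set
$$v_k=v_k'+D\big(p_k(G_k)-p_k(J_b)\big).$$
At the last time $k$ of each block $b<M$, set
$$w_k=w_k'+\big(A(F_b)^N-A(J_b)^N\big)\delta_b.$$
Leave all other noises equal to their primed versions.

By A1, $C_kA(J_b)^i\delta_b=Dp_k(J_b)$. Induction on $k$ therefore shows that the trajectory determined by this $\Xi$ has the same inputs as the primed run before time $T$, and that

$$x_k=x_k'+A(J_b)^i\delta_b\quad(k\le T),\qquad y_k=y_k'+Dp_k(G_k),\quad \tilde y_k=y_k'\quad(k<T). \tag{3}$$

We record three properties of $\mathbb P^*$.

- **(P1)** Given $J$, the primed run is independent of $(\tau,\zeta,G,Z,F)$.
- **(P2)** Negating $\zeta$ and all $Z_k$ preserves the law in steps 1 and 2. It negates each $\delta_b$ and fixes $J,G,F$ and the primed run.
- **(P3)** The sequence $F_0,\dots,F_{M-1},J_M,J_{M+1},\dots$ is IID with law $\mu$ and is independent of $(\tau,\zeta)$.

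To see (P3), note that $J_b$ is independent of $(\tau,\zeta,F_0,\dots,F_{b-1})$. Given these variables, its posterior sample $F_b$ has law $\mu$. The modes from block $M$ on are not used in step 2.

**Theorem 4.** Under A1–A3,

$$\mathrm{KL}(\mathbb P^*\|\mathbb P)\le\frac{TH\,(2+\log(2\kappa Y))+n}{L}.$$

*Proof.* All expectations are under $\mathbb P^*$. The variables $(J,\omega,\tau,\zeta)$ have the same law under both measures. Given them, we factor $\mathbb P$ with the noises first and $(G,Z,F)$ second. We factor $\mathbb P^*$ in the opposite order. The factors for $F_b$ agree and cancel.

*Noise factors.* Under $\mathbb P^*$, given all the other components of $\Xi$, the noises are Gaussian with the shifts of step 3. Their covariances dominate $I$, so they contribute at most half the expected squared norm of these shifts. The initial shift contributes at most $\frac n2\mathbb Ee^{-2\tau}\le n/L$. By (2), the shift of $v_k$ contributes at most

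$$\kappa^{-2}\,\mathbb E\,\mathrm{mmse}(\kappa p_k).$$

By A2 and (2), the process noise shift in block $b$ contributes at most

$$\mathbb E\,\mathrm{mmse}(\kappa\mathcal O(\cdot)\delta_b).$$

*Factors for $(G_k,Z_k)$.* Put $\bar\varphi(z)=\sum_j\mu(j)\varphi(z-\kappa p_k(j))$. The factors under $\mathbb P^*$ and $\mathbb P$ are, respectively,

$$\varphi(Z_k-\kappa p_k(J_b))\,\frac{\mu(G_k)\varphi(Z_k-\kappa p_k(G_k))}{\bar\varphi(Z_k)}\qquad\text{and}\qquad q_k(G_k)\,\varphi(Z_k-\kappa p_k(G_k)).$$

The expected logarithm of their ratio is

$$\mathbb E\,I(\kappa p_k)+\mathbb E\log\frac{\mu(G_k)}{q_k(G_k)}. \tag{4}$$

Write $\xi=(y_k')^K$ and $z_j=p_k(G_k)-p_k(j)$. By (3), $y_k^K-p_k(j)=\xi+z_j$. Hence

$$\frac{\mu(G_k)}{q_k(G_k)}=\sum_j\mu(j)\exp\Big(-\frac{\xi^Tz_j}{2Y^2}-\frac{\|z_j\|^2}{4Y^2}\Big).$$

We average over the sign in (P2) and use concavity of the logarithm. We then apply Jensen's inequality given $(J,\delta_b,G_k)$, using (P1) and A3. This yields

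$$\begin{aligned}
\mathbb E\log\frac{\mu(G_k)}{q_k(G_k)}
&\le\mathbb E\log\sum_j\mu(j)\cosh\Big(\frac{\xi^Tz_j}{2Y^2}\Big)e^{-\|z_j\|^2/(4Y^2)}\\
&\le\mathbb E\log\sum_j\mu(j)\,e^{-\|z_j\|^2/(8Y^2)}
=-\mathbb E\,\Psi\Big(\frac{p_k}{2Y}\Big).
\end{aligned}$$

The equality holds because $G_k$ has law $\mu$ given $\delta_b$. By Lemma 3, (4) is at most $\mathbb E[\Psi(\kappa p_k)-\Psi(p_k/(2Y))]$.

*Summation.* For $\delta\in U$, let $p^i=C^K(\cdot)A(\cdot)^i\delta$ and define

$$c(\delta)=\mathrm{mmse}(\kappa\mathcal O(\cdot)\delta)+\sum_{i=0}^{N-1}\Big[\Psi(\kappa p^i)-\Psi\Big(\frac{p^i}{2Y}\Big)+\mathrm{mmse}(\kappa p^i)\Big].$$

We have shown that

$$\mathrm{KL}(\mathbb P^*\|\mathbb P)\le \frac nL+\sum_{b<M}\mathbb E\,c(\delta_b).$$

By Lemma 3, $c\ge0$, and for every $\delta$,

$$\int_0^\infty c(s\delta)\frac{ds}s\le NH\,(2+\log(2\kappa Y)).$$

By (P3), $\delta_b=e^{-\tau}\bar\delta_b$ with $\bar\delta_b$ independent of $\tau$. Therefore

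$$\mathbb E\,c(\delta_b)=\frac1L\,\mathbb E\int_0^Lc(e^{-t}\bar\delta_b)\,dt\le\frac{NH(2+\log(2\kappa Y))}L .$$

Summing over the $M$ blocks completes the proof. ∎

**Remark 5.** Suppose only $C_k$ switches. We can then treat each step as a block, take $\kappa=1$, and omit the variables $F_b$. Independence of the modes was used only to obtain (P3) and to make $J_b$ independent of $\delta_b$. Now $\delta_k=e^{-\tau}A^k\zeta$ is independent of the whole key, and $A^k\zeta$ is independent of $\tau$. Thus (3) and Theorem 4 hold for any joint law of the matrices $C_k$ under which each takes at most $l$ values. We use the marginal law of $C_k$ as $\mu$ at time $k$, and $\log l$ in place of $H$.

## IV. Limits on False Data Injection Detection

The second phase needs the distinct candidates $p_k(j)$ to move apart. The choice of $U$ guarantees this.

**Lemma 6.** Let $\Phi_b=A(J_{b-1})^N\cdots A(J_0)^N$, and let $\zeta$ be an independent standard Gaussian vector in $U$. If a matrix $E$ does not vanish on $U$, then almost surely

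$$\liminf_{b\to\infty}\frac1{Nb}\log\|E\Phi_b\zeta\|\ge\lambda .$$

The proof uses standard facts on random matrix products and is given in the appendix.

Define the *breach probability* of a defense as

$$\beta=\sup_{\text{reading attacks}}\Pr\Big(\text{no alarm is ever raised and }\liminf_{k\to\infty}\tfrac1k\log\|x_k\|\ge\lambda\Big).$$

**Theorem 7.** Assume A1–A3. For every detector with false alarm probability $\alpha<1$,

$$\log\frac1\beta\le\frac1{1-\alpha}\left[\frac H\lambda\big(2+\log(2\kappa Y)\big)+\log2\right].$$

*Proof.* Fix $0<\eta<\lambda/2$ and use the attack of Section III with $L=(\lambda-2\eta)T$. We first show that a breach is likely under $\mathbb P^*$.

Put $\delta^*_M=\delta_M$ and $\delta^*_{b+1}=A(J_b)^N\delta_b^*$ for $b\ge M$. By (P3), the sequence $(e^\tau\delta_b^*)_{b\ge M}$ has the law of $(\Phi_b\zeta)_{b\ge M}$. Consider the finitely many matrices

$$E=C^K(j)A(j)^i-C^K(j')A(j')^i,\qquad 0\le i<N,$$

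that do not vanish on $U$. Let $\mathcal G$ be the event that, for every $b\ge M$,

$$\|E\delta_b^*\|\ge e^{\eta Nb}\ \text{ for all these }E,\qquad \|(y_k')^K\|<\tfrac12e^{\eta Nb}\ \text{ for all $k$ in block }b .$$

For $b\ge M$ we have $\tau\le(\lambda-2\eta)Nb$. Lemma 6 therefore shows that the first condition has probability tending to one as $M\to\infty$. The same holds for the second, by A3, Chebyshev's inequality and a union bound. Thus $\mathbb P^*(\mathcal G)\to1$.

We claim that on $\mathcal G$, for all $k\ge T$,

$$\delta_b=\delta_b^*,\qquad x_k=x_k'+A(J_b)^i\delta_b^*,\qquad \tilde y_k=y_k'. \tag{5}$$

The first two identities hold at time $T$ by (3). Suppose they hold at time $k$ and all earlier received outputs equal the primed ones. Then $y_k^K=(y_k')^K+p_k(J_b)$. Every candidate either equals $p_k(J_b)$ or lies at distance at least $e^{\eta Nb}$ from it. The nearest candidate is therefore $p_k(J_b)$. Hence $\tilde y_k=y_k'$, and the input agrees with that of the primed run.

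At the end of the block, $J_b$ is an admissible choice of $F_b$. Any admissible choice satisfies $\mathcal O(F_b)\delta_b=\mathcal O(J_b)\delta_b$, so A2 gives $\delta_{b+1}=\delta_{b+1}^*$. This proves (5) by induction.

The primed run raises no alarm with probability $1-\alpha$. By A3 and the Borel–Cantelli lemma, $\|x_k'\|\le k$ for all large $k$, almost surely. Together with (5) and Lemma 6, this shows that the breach event $\mathcal B$ has

$$\mathbb P^*(\mathcal B)\ge1-\alpha-o(1)\qquad(M\to\infty).$$

Data processing for the indicator of any event $\mathcal B$ gives

$$\mathbb P^*(\mathcal B)\log\frac1{\mathbb P(\mathcal B)}\le\mathrm{KL}(\mathbb P^*\|\mathbb P)+\log2 . \tag{6}$$

Insert Theorem 4, let $M\to\infty$, and then let $\eta\to0$. ∎

The attacks used here depend on the controller only through $Y$, and they do not depend on the detector.

**Corollary 8.** Suppose a moving target follows the recommendations of [1] with an IID key, and suppose A1 and A3 hold. Then no detector with $\alpha<1$ detects every destabilizing reading attack almost surely. More generally, under A1–A3, achieving $\beta\le2^{-s}$ requires

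$$\log_2l\ \ge\ \frac{\lambda\,\big((1-\alpha)s-1\big)}{2+\log(2\kappa Y)} .$$

*Proof.* Combine Remark 2, Theorem 7 and $H\le\log l$. ∎

For example, take a scalar plant with pole $2$, switched sensor gains, $Y=10$ and $\alpha=0.01$. Any seven gains leave $\beta>2^{-22}$. Reaching $\beta\le2^{-128}$ requires more than $10^5$ gains, however they are spaced.

## V. System Design Against a Reading Adversary

We now show that the dependence on $l$, $Y$ and $\lambda$ is attained. Fix $a>1$, put $\lambda=\log a$, and consider

$$x_{k+1}=ax_k+u_k+w_k,\qquad y_k=g_kx_k+v_k, \tag{7}$$

with $x_0,w_k,v_k$ standard Gaussian. The only sensor is under attack.

An *$(l,Y)$-defense* consists of:

- any joint law of secret gains, independent of the noises, under which each $g_k$ takes at most $l$ values;
- a controller satisfying A3 with constant $Y$;
- a detector whose false alarm probability over times $0,\dots,l-1$ is at most $1/l$.

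Define the optimal breach probability over this horizon by

$$\beta^*(l,Y)=\inf_{(l,Y)\text{-defenses}}\ \sup_{\text{reading attacks}}\Pr\big(\text{no alarm before time }l\text{ and }|x_l|\ge l\big).$$

**Design Recommendations**

1. Draw the gains independently and uniformly from $\{1+j/l:1\le j\le l\}$.
2. Draw a watermark $e_k$ independently and uniformly from $[-W,W]$, where $W=Y/2$. Apply $u_k=-a\tilde y_k/g_k+e_k$.
3. Form the residues $z_k=\tilde y_k/g_k-e_{k-1}$, with $e_{-1}=0$. Let $h=\lceil(\log l)/\lambda\rceil$. Raise an alarm when the squares of the last $h$ residues, or of all residues if there are fewer, sum to more than $\gamma=20a^4h$.

For $Y\ge4a$ this is an $(l,Y)$-defense. Indeed, without an attack,

$$x_{k+1}=e_k+w_k-av_k/g_k,\qquad z_{k+1}=w_k-av_k/g_k+v_{k+1}/g_{k+1},$$

and $z_0=x_0+v_0/g_0$. Given the gains, $y_k$ is centered and sub-Gaussian with variance parameter at most $4(W^2/3+1+a^2)+1\le Y^2$. Thus A3 holds.

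Given the gains, each window of residues is centered Gaussian with covariance at most $(1+(1+a)^2)I\preceq5a^2I$. Hence $\mathbb E\exp\big(\sum z_k^2/(20a^2)\big)\le2^{h/2}$. Since $a^2\ge1+2\lambda$, a given window raises a false alarm with probability at most

$$2^{h/2}e^{-a^2h}\le e^{-2\lambda h}\le l^{-2}. \tag{8}$$

A union bound over the $l$ windows gives the required false alarm probability.

The design works because an unknown gain multiplying a moderately large state hides the watermark. To make this precise, fix an attack. For $k\ge1$, let $\mathcal F_k$ be generated by the adversary's randomness and by

$$x_0,\quad w_{0:k-1},\quad v_{0:k-1},\quad g_{0:k-1},\quad e_{0:k-2}.$$

Then $X_k=x_k-e_{k-1}$ and all earlier outputs and residues are $\mathcal F_k$-measurable. The triple $(e_{k-1},g_k,v_k)$ is independent of $\mathcal F_k$.

**Lemma 9.** Let $\sigma=5a^2$. On the event $W\le|X_k|\le l$,

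$$\mathbb E\big[e^{-z_k^2/(2\sigma^2)}\mid\mathcal F_k\big]\le360a^2/Y .$$

If the gains are instead uniform on $[1,2]$, the bound holds whenever $|X_k|\ge W$.

*Proof.* Condition on $\mathcal F_k$ and drop the time indices. The adversary sees $y=g(X+e)+v$ and reports some function $f(y)$.

The event $|v|>|X|$ has probability at most $1/W$. Outside it, $|y|\le5|X|$. The expectation is therefore at most

$$\frac1W+\frac1{2W}\int_{|y|\le5|X|}\mathbb E_g\int_{\mathbb R}\varphi\big(y-g(X+e)\big)\exp\Big(-\frac{(f(y)/g-e)^2}{2\sigma^2}\Big)de\,dy .$$

Put $t=y-f(y)$. Since $1\le g\le2$ and $\sigma\ge1$, the inner integral is

$$\frac{\sigma}{\sqrt{1+g^2\sigma^2}}\exp\Big(-\frac{(t-gX)^2}{2(1+g^2\sigma^2)}\Big)\le\exp\Big(-\frac{(t-gX)^2}{10\sigma^2}\Big).$$

The points $gX$ lie on a grid of spacing $|X|/l$. The sum of a nonnegative unimodal function over a grid is at most its maximum plus its integral divided by the spacing. The average over $g$ is thus at most

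$$\frac1l+\frac{\sigma\sqrt{10\pi}}{|X|}\le\frac{7\sigma}{|X|}.$$

For continuous gains the term $1/l$ is absent. In both cases the total is at most $(1+35\sigma)/W\le360a^2/Y$. ∎

Now fix $h'\le h$ consecutive times $k\ge1$. Successive conditioning, Markov's inequality and $\gamma/(2\sigma^2)=0.4h$ give

$$\Pr\Big(W\le|X_k|\le l\text{ at all these times, and }\sum z_k^2\le\gamma\Big)\le e^{0.4h}\Big(\frac{360a^2}Y\Big)^{h'}. \tag{9}$$

**Theorem 10.** For the plant (7) and every $Y\ge4a$,

$$\frac{\log Y-7}\lambda-3\ \le\ \liminf_{l\to\infty}\frac{\log(1/\beta^*(l,Y))}{\log l}\ \le\ \limsup_{l\to\infty}\frac{\log(1/\beta^*(l,Y))}{\log l}\ \le\ \frac{\log Y+3}\lambda .$$

*Proof.* For the last inequality, take any $(l,Y)$-defense. Use the first phase of the attack, as in Remark 5, with $T=l$ and $L=\lambda l-2\log l$.

Under $\mathbb P^*$ we have $x_l=x_l'+e^{-\tau}a^l\zeta$. Here $e^{-\tau}a^l\ge l^2$, and $\zeta$ is independent of $(x_l',\tau)$. Hence $\mathbb P^*(|x_l|<l)\le1/l$. By (3), an alarm occurs before time $l$ with $\mathbb P^*$-probability at most $1/l$. Theorem 4 and (6) give, uniformly over defenses,

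$$\Big(1-\frac2l\Big)\log\frac1{\beta^*(l,Y)}\le\frac{l\log l\,(2+\log(2Y))+1}{\lambda l-2\log l}+\log2 .$$

The claim follows because $2+\log2<3$.

For the first inequality, use the recommended design and any attack. Outside an event of probability $2(l+1)e^{-h^2/2}$, we have $|x_0|\le h$ and $|w_k|\le h$ for all $k<l$. This exceptional probability decays faster than every power of $l$.

Suppose that these bounds hold and that a breach occurs. Since there is no alarm, $|z_k|\le\sqrt\gamma$, so $|u_k|\le a\sqrt\gamma+(a+1)W$ for $k<l$. There is consequently a deterministic $r=O(\log l)$ with $r\ge\max(h,W)$ and $|u_k+w_k|\le(a-1)r$ for all $k<l$. It follows that

$$|x_{k+1}|+r\le a(|x_k|+r),\qquad |x_{k+1}|-r\ge a(|x_k|-r).$$

Take $l$ large, and let $t\ge1$ be the first time with $|x_t|>2r$. Then

$$2r<|x_{t+i}|\le3ra^{i+1}\qquad\text{whenever } t\le t+i\le l.$$

Put $h'=\lfloor\lambda^{-1}\log(l/(6r))\rfloor\le h$. For $i<h'$, the upper bound is at most $l/2$. Since $|x_l|\ge l$, the times $t,\dots,t+h'-1$ all precede $l$. At each of them $W\le|X_k|\le l$, and their squared residues sum to at most $\gamma$.

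By (9) and a union bound over $t$,

$$\beta^*(l,Y)\le l\,e^{0.4h}\Big(\frac{360a^2}Y\Big)^{h'}+2(l+1)e^{-h^2/2}.$$

Both $h$ and $h'$ are asymptotic to $(\log l)/\lambda$. Since $0.4+\log360<7$, the first inequality follows. ∎

With a continuum of gains, the state never becomes large enough to uncover the watermark.

**Corollary 11.** In the recommended design, let the gains be uniform on $[1,2]$ and let $Y\ge600a^2$. For every $\alpha\in(0,1)$, there is a detector with infinite horizon false alarm probability at most $\alpha$ such that every reading attack satisfies

$$\Pr\big(\text{no alarm is ever raised and }|x_k|\to\infty\big)=0 .$$

*Proof.* At time $k$, use the window length $h_k=\lceil\lambda^{-1}\log(2(k+1)/\alpha)\rceil$ and the threshold $20a^4h_k$. As in (8), the total false alarm probability is at most $\sum_ke^{-2\lambda h_k}\le\alpha$.

If $|x_k|\to\infty$, then for some $t\ge1$ we have $|X_k|\ge W$ for all $k\ge t$. Fix such a $t$. For large $k$, the window ending at $k$ starts after $t$. By the continuous version of (9), the probability that $|X_i|\ge W$ throughout this window and that it raises no alarm is at most $(360e^{0.4}a^2/Y)^{h_k}$. This tends to zero because $360e^{0.4}<600$. A countable union over $t$ finishes the proof. ∎

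## VI. Conclusion

We examined the moving target defense against an adversary who reads the sensors he controls. Under A1–A3, finitely many modes cannot give almost sure detection. The entire infinite key provides security of at most a fixed multiple of the entropy of one mode, plus a constant. For scalar plants with $l$ switched gains and a horizon of $l$ steps, the best multiple is $\log Y/\lambda$ up to a constant depending on the plant. On those plants, a continuum of gains with a strong watermark removes the limitation.

We have not determined the best exponent for vector plants or under a mandatory dwell time. Our attack also requires an instability that the honest sensors cannot see, so it does not limit identification when they observe the whole plant. Whether A3 can be weakened to a second moment bound without changing the order of the estimate remains open.

## Appendix: Proof of Lemma 6

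We use two results of Furstenberg and Kifer [17, Section 3], also recalled in [18]. They apply to products of IID invertible matrices taking finitely many values. The zero space is assigned exponent $-\infty$.

- **(a)** There is a proper invariant subspace whose top exponent is strictly smaller than that of the whole space. Every vector outside it grows almost surely at exactly the top exponent.
- **(b)** The top exponent is the larger of the top exponents on an invariant subspace and on the corresponding quotient.

Let $S_b=A(J_{b-1})^N|_U$, so that $\Phi_b=S_b\cdots S_1$ on $U$. Taking adjoints in $U$, put $\Theta_b=S_b^T\cdots S_1^T$. Reversing the order of the IID factors shows that $\Theta_b$ has the law of $\Phi_b^T$. Both products have top exponent $N\lambda$.

*Every nonzero vector grows under $\Theta_b$ at rate $N\lambda$.* Let $U'$ be the subspace given by (a) for the adjoints, and suppose $U'\ne0$. Its orthogonal complement in $U$ is a proper subspace invariant under the $S_b$. By minimality of $U$, that complement has exponent less than $N\lambda$. The quotient by it is dual to $U'$, so it also has exponent less than $N\lambda$. This contradicts (b). Hence $U'=0$, and bounded convergence gives

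$$\frac1b\,\mathbb E\log\|\Theta_bf\|\to N\lambda\qquad\text{for every unit vector }f\in U.$$

*Slow growth has summable probability.* Fix $\eta>0$. By continuity and compactness of the unit sphere, there is a bounded measurable function $m$ with positive integer values such that

$$\mathbb E\log\|\Theta_{m(f)}f\|\ge(N\lambda-\eta)\,m(f)\qquad\text{for every unit vector }f.$$

Fix a unit vector $f$. Define stopping times by $t_0=0$ and $t_{r+1}=t_r+m(\Theta_{t_r}f/\|\Theta_{t_r}f\|)$. Then

$$\rho_r=\log\|\Theta_{t_r}f\|-(N\lambda-\eta)t_r$$

is a submartingale with bounded increments and $\rho_0=0$.

If $\log\|\Theta_bf\|<(N\lambda-2\eta)b$, then the last $r$ with $t_r\le b$ satisfies $r\le b$ and $\rho_r\le-\eta b+O(1)$. By Azuma's inequality and a union bound over $r$, this has probability at most $be^{-cb}$ for some $c>0$ and all large $b$. The same bound holds for $\Phi_b^Tf$, by equality in law. The Borel–Cantelli lemma, with $\eta\to0$, gives

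$$\liminf_{b\to\infty}\frac1b\log\|\Phi_b^Tf\|\ge N\lambda\qquad\text{almost surely}.$$

*Passing to the Gaussian vector.* Some row of $E$ acts on $U$ as a nonzero multiple of $x\mapsto f^Tx$, for a unit vector $f\in U$. Given $\Phi_b$, the variable $f^T\Phi_b\zeta$ is centered Gaussian with standard deviation $\|\Phi_b^Tf\|$. Therefore

$$\Pr\big(|f^T\Phi_b\zeta|<b^{-2}\|\Phi_b^Tf\|\big)\le b^{-2}.$$

A second application of the Borel–Cantelli lemma proves the claim. ∎
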